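# Bias correction by nonlinear extrapolation: the exact minimax risk of spectral estimation for hidden Markov series

Claude

*Autonomous unpublished manuscript*

## Abstract

When autocovariances decay geometrically, a flat-top lag-window estimates the spectral density with mean squared error $O(\log N/N)$. Many series with this property are functions of a Markov chain, and for them we determine how far the logarithm can be reduced.

Consider bounded functions of stationary Markov chains whose transition operators, acting on centered functions, have singular values bounded by a given sequence $1>s_1\ge s_2\ge\cdots>0$. Let $m_N$ be the first $m$ with $s_1\cdots s_m\le N^{-1/4}$. For spectral densities bounded away from zero, the minimax relative mean squared error is shown to be asymptotic to $4m_N/N$, and to twice that amount at frequencies $0$ and $\pm\pi$. This holds for every such sequence, whether or not the chain is observed. For hidden chains on a cube with Hölder transition densities bounded above and below, the exact rate is $\log N/(N\log\log N)$, and we find its constant.

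The bounds are attained by a closed-form combination of truncated periodograms with data-dependent weights. Nonrandom lag-windows cannot improve on the order $\log N/N$. For integrated squared error, a single estimator attains the exact constant for all the sequences simultaneously.

**Keywords.** Bias reduction, extrapolation, flat-top lag-windows, hidden Markov models, minimax risk, singular values, variance estimation.

## 1. Introduction

Let $X_1,\ldots,X_N$ be consecutive values of a strictly stationary series with autocovariance $R(j)$ and spectral density $f(w)=\frac1{2\pi}\sum_jR(j)\cos jw$, $w\in[-\pi,\pi]$. Write
$$\hat R(j)=\frac1N\sum_{t=1}^{N-|j|}(X_t-\bar X)(X_{t+|j|}-\bar X),\qquad e(j)=\hat R(j)-R(j).$$
Put $\eta(w)=1$ for $w=0,\pm\pi$, and $\eta(w)=0$ otherwise. The truncated periodogram with $k$ lags has variance close to $2k(1+\eta(w))f^2(w)/N$. Accuracy therefore depends on how many lags must be used to dispose of the bias.

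Politis and Romano (1994) showed that a linear combination of two Bartlett estimators, which amounts to a trapezoidal lag-window, removes bias to all orders. Its mean squared error (MSE) is $O(1/N)$ for moving averages, and $O(\log N/N)$ when $R(j)$ decays geometrically. If only geometric decay is assumed, the second rate is the best possible; see Efromovich (1998) for sharp results on analytic spectral densities.

Often the reason for the geometric decay is that $X_t=g(Z_t)$ for a Markov chain $\{Z_t\}$. This is so in state space models, and also in steady state simulation and Markov chain Monte Carlo, where $2\pi f(0)$ is the asymptotic variance of the sample mean. Here too, bias-corrected batch means give an MSE of $O(\log N/N)$ (Dingeç et al. (2015)). The parametric rate is available if the chain is finite and observed (Agrawal, Prashanth and Maguluri (2024)), or if regeneration times are observed (Glynn and Iglehart (1987)). To our knowledge, the best attainable accuracy for a general chain, hidden or observed, has not been determined.

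We show that it is governed by the singular values $s_1\ge s_2\ge\cdots$ of the transition operator on centered functions, through the number
$$m_N=\min\{m:\ s_1s_2\cdots s_m\le N^{-1/4}\}.\tag{1}$$
If $s_1<1$ and all $s_j>0$, then $(2+o(1))m_N$ lags suffice, and in the minimax sense no estimator can avoid the variance of that many lags. When the operator is compact, $m_N=o(\log N)$. The autocovariances beyond lag $2m_N$ may then be far above the noise level $N^{-1/2}$, but they can be inferred from the earlier ones at negligible cost.

Sections 2.1–2.3 describe the estimator, the assumptions and the upper bound. Sections 2.4 and 2.5 give the exact minimax risks, and Section 2.6 treats nonrandom lag-windows. Section 3 chooses the tuning parameters from the data. Section 4 discusses related methods and limitations. The proofs are collected in the Appendix.

## 2. Bias reduction by extrapolation

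**2.1. The notion of extrapolation.** Put $z=\cos w+\sqrt{-1}\sin w$, and
$$F(z)=\sum_{j\ge0}R(j)z^j,\qquad S_l(z)=\sum_{j=0}^l\hat R(j)z^j,$$
so that $2\pi f(w)=2\,\mathrm{Re}\,F(z)-R(0)$. The trapezoidal window estimates $F(z)$ by an equally weighted average of consecutive partial sums $S_l(z)$. Consider instead a general average
$$\sum_{i=0}^kc_iz^iS_{k-i}(z)=\sum_{j=0}^k(c*\hat R)(j)z^j,\qquad\text{where }\ \sum_{i=0}^kc_iz^i=1.\tag{2}$$
Here $(c*\hat R)(j)=\sum_{i\le j}c_i\hat R(j-i)$.

Without sampling noise, the error of (2) would be $-\sum_{j>k}(c*R)(j)z^j$. So it is enough that the *filtered* correlogram $c*R$ be negligible beyond lag $k$. For example, if $R(j)=\rho^j$, a filter with two coefficients makes it vanish at all positive lags. This suggests choosing $c$ to make $c*\hat R$ small just before lag $k$, with a penalty that keeps the filter short.

Given an integer $m\ge1$ and a number $\theta>0$, set
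$$k=2m,\qquad r=N^{-\theta/m},\qquad b_i=N^{-1/4}r^{\,i-m},\qquad \omega_i^{-2}=(i+1)^4+b_i^{-2}.\tag{3}$$
Let $\hat c\in\mathbb C^{k+1}$ minimize
$$J(c)=\sum_{i=0}^k\frac{|c_i|^2}{\omega_i^2}+N\sum_{i=0}^k\omega_i^2\,|(c*\hat R)(k-i)|^2\tag{4}$$
subject to the constraint in (2). Let $\hat F(z)$ be the average (2) with $c=\hat c$, and define
$$\hat f_{m,\theta}(w)=\frac1{2\pi}\{2\,\mathrm{Re}\,\hat F(z)-\hat R(0)\}.\tag{5}$$

The minimizer is explicit. Let $\Omega=\mathrm{diag}(\omega_i)$, let $H_{il}=\hat R(k-i-l)1\{i+l\le k\}$, and let $\mathbf z=(1,z,\ldots,z^k)^T$. Then
$$\hat c=\frac{\Gamma^{-1}\bar{\mathbf z}}{\mathbf z^T\Gamma^{-1}\bar{\mathbf z}},\qquad \Gamma=\Omega^{-2}+NH\Omega^2H.$$
One matrix inversion serves all frequencies.

**2.2. The classes of series.** For a bounded operator $A$ on a Hilbert space, let $s_j(A)=\inf\{\|A-T\|:\mathrm{rank}\,T<j\}$. These are the usual singular values when $A$ is compact. A *profile* is a sequence $s$ with $1>s_1\ge s_2\ge\cdots\ge0$. Its limit is denoted by $s_\infty$, and it is called *positive* if every $s_j>0$. For a positive profile, $m_N\to\infty$ and $m_N=O(\log N)$.

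Let $\mathcal M(s)$ consist of the series $X_t=g(Z_t)$, where $|g|\le1$ and $\{Z_t\}$ is a stationary Markov chain whose transition operator $A$, restricted to square integrable functions of mean zero, satisfies $s_j(A)\le s_j$ for all $j$. Reversibility is not assumed. Observation noise is allowed, because adding an i.i.d. coordinate to the state leaves the nonzero singular values unchanged.

The upper bounds hold in a wider class $\mathcal C(s)$. It consists of the stationary series that satisfy the following conditions, with fixed constants $L$, $L_q$ and $a_0<1$.

**(A1)** $E|X_t|^q\le L_q$ for every $q$, and the strong mixing coefficient at lag $j$ is at most $La_0^j$.

**(A2)** $R(j)=\langle A^jg_1,g_2\rangle$ for $j\ge0$, for some Hilbert space operator $A$ with $s_j(A)\le s_j$ and some vectors with $\|g_1\|\,\|g_2\|\le L$.

In $\mathcal M(s)$ the mixing coefficient at lag $j$ is at most $s_1^j$. We may and do take the constants large enough that $\mathcal M(s)\subset\mathcal C(s)$. An ARMA series satisfies (A2) for a profile with finitely many nonzero terms.

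**2.3. Performance of the extrapolated estimator.** The first theorem says that (5) has the noise of a truncated periodogram with $2m$ lags, while its truncation bias has been removed.

**Theorem 1** *(a) Let $s$ be a positive profile, let $0<\epsilon<1$, and put $m=\lceil(1+\epsilon)m_N\rceil$. There are intervals $\Theta_N$, depending only on $s,\epsilon,N$, which lie in a fixed compact subset of $(0,\infty)$ and have lengths bounded away from zero, such that*
$$E\sup_w\Big|\hat f_{m,\theta}(w)-f(w)-\frac1{2\pi}\sum_{|j|\le2m}e(j)\cos jw\Big|^2=O(1/N)\tag{6}$$
*uniformly over $\theta\in\Theta_N$ and over $\mathcal C(s)$. For each $w$, with the same uniformity,*
$$MSE(\hat f_{m,\theta}(w))=\frac{4m}N\{(1+\eta(w))f^2(w)+o(1)\}.\tag{7}$$
*For each series in $\mathcal C(s)$, the limit law of $\sqrt{N/4m}\,(\hat f_{m,\theta}(w)-f(w))$ is normal with mean zero and variance $(1+\eta(w))f^2(w)$.*

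*(b) If $s_{p+1}=0$, then (6) holds over $\mathcal C(s)$ with $m=\theta=p+1$, and $E\sup_w|\hat f_{m,\theta}(w)-f(w)|^2=O(1/N)$.*

The intervals $\Theta_N$ are given explicitly in the proof. The exponent $1/4$ in (1) arises because $F$ is a ratio of two analytic functions whose $m$th coefficients are roughly bounded by $s_1\cdots s_m$. The extrapolation error involves the *product* of a numerator coefficient and a denominator coefficient.

**2.4. The exact minimax risk.** Fix $f_0\in(0,1/2\pi)$. For a class $\mathcal P$ of series, define
$$\mathcal R_N(\mathcal P,w)=\inf_{\tilde f}\sup\frac{E(\tilde f(w)-f(w))^2}{f^2(w)},\qquad \mathcal R_N(\mathcal P)=\inf_{\tilde f}\sup\frac{E\int(\tilde f-f)^2}{\int f^2}.$$
The infima are over all estimators based on $X_1,\ldots,X_N$. The suprema are over the members of $\mathcal P$ with $\min_wf(w)\ge f_0$. The following is our main result.

**Theorem 2** *For every positive profile $s$ and every $w$,*
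$$\mathcal R_N(\mathcal M(s),w)\sim\frac{4(1+\eta(w))\,m_N}N,\qquad \mathcal R_N(\mathcal M(s))\sim\frac{4m_N}N.\tag{8}$$
*The same relations hold for $\mathcal C(s)$. They also hold for the members of $\mathcal M(s)$ with state space $[0,1]$ when the estimator may use $g$ and $Z_1,\ldots,Z_N$.*

No regularity of the profile is required. Table 1 lists three cases.

| Profile | Asymptotic value of $N\mathcal R_N(\mathcal M(s))$ |
|---|---|
| $s_j\to s_\infty>0$ | $\log N/\log(1/s_\infty)$ |
| $s_j\asymp j^{-a}$ | $\log N/(a\log\log N)$ |
| $s_j=\exp(-bj^a)$ | $4\{(a+1)\log N/(4b)\}^{1/(a+1)}$ |

**Table 1.** The minimax risk for three kinds of profile; $a,b>0$.

In the first row the constant depends on $s_\infty$ alone, so finitely many slow modes cost nothing to first order.

The last row gives upper bounds for two familiar models. A Gaussian AR(1) chain with coefficient $\phi$ has singular values $|\phi|^j$. For a bounded function of it, the MSE in (7) is $O(\sqrt{\log N}/N)$. For a reversible elliptic diffusion with smooth coefficients on a compact connected manifold of dimension $d$, sampled at a fixed interval, Weyl's law gives $a=2/d$. The MSE is then $O((\log N)^{d/(d+2)}/N)$.

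**2.5. The case of bounded or smooth transition densities.** For $\beta\ge0$ and $L>1$, let $\mathcal H(\beta,d)$ consist of the series $X_t=g(Z_t)$, $|g|\le1$, where $\{Z_t\}$ is a stationary chain on $[0,1]^d$ whose transition density lies between $1/L$ and $L$. If $\beta>0$, the density must also have Hölder norm of order $\beta$ at most $L$ on $[0,1]^{2d}$. The function $g$ need only be measurable.

**Theorem 3** *For all $\beta\ge0$, $d\ge1$ and $w$,*
$$\mathcal R_N(\mathcal H(\beta,d),w)\sim(1+\eta(w))\,\frac{2d}{d+2\beta}\,\frac{\log N}{N\log\log N}.\tag{9}$$
*The same holds for $\mathcal R_N(\mathcal H(\beta,d))$ without the factor $1+\eta(w)$. If $\beta=0$, both statements remain true when the estimator may use $g$ and $Z_1,\ldots,Z_N$.*

Thus upper and lower bounds on the transition density already improve the rate $\log N/N$. For a hidden chain, a finite amount of smoothness changes only the constant.

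**2.6. The limits of nonrandom lag-windows.** The improvement requires weights that depend on the data. Let $\tilde R(j)=N^{-1}\sum_{t\le N-j}X_tX_{t+j}$.

**Theorem 4** *Let $s_2>0$ and fix $w$. There is a $b>0$ such that, for large $N$, every estimator $\sum_{j=0}^{N-1}\lambda_j\tilde R(j)$ of $f(w)$ with nonrandom real weights has MSE at least $b\log N/N$ for some mean-zero member of $\mathcal M(s)$.*

The weights may depend on $N$, $w$ and $s$. Whenever $s_2>0$ and $s_j\to0$, the maximal risk of every such estimator therefore exceeds that of (5) by an unbounded factor.

## 3. Choosing $m$ and $\theta$ from the data

In practice the profile is unknown. By (6), the Fourier coefficients of $\hat f_{m,\theta}$ beyond lag $2m$ have total squared error $O(1/N)$ when $m$ and $\theta$ are well chosen. We can therefore compute them from half of the data, and validate them on the other half, at no first order cost.

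Let $\hat R'$ and $\hat R''$ be the sample autocovariances of the first and the last $N'=\lfloor(N-\sqrt N)/2\rfloor$ observations. Put $\ell=\lceil\log^2N\rceil$. The candidates are the pairs with
$$1\le m\le\ell/2,\qquad \theta\in\{1/m,2/m,\ldots,m\}.$$
For each candidate, compute (5) from the first $N'$ observations, and let $T_{m,\theta}(j)$ be its integral against $\cos jw$ over $[-\pi,\pi]$. Let $(\hat m,\hat\theta)$ minimize
$$CV(m,\theta)=\frac34\sum_{|j|\le2m}(\hat R'(j)-\hat R''(j))^2+\sum_{2m<|j|\le\ell}(T_{m,\theta}(j)-\hat R''(j))^2.\tag{10}$$
The final estimator uses the full sample for the initial lags:
$$\check f(w)=\frac1{2\pi}\sum_{|j|\le2\hat m}\hat R(j)\cos jw+\frac1{2\pi}\sum_{2\hat m<|j|\le\ell}T_{\hat m,\hat\theta}(j)\cos jw.$$

**Theorem 5** *For every positive profile $s$, uniformly over the members of $\mathcal C(s)$ with $\min f\ge f_0$,*
$$E\int(\check f-f)^2\le(4+o(1))\frac{m_N}N\int f^2.$$
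*If $s_{p+1}=0$ for some $p$, the left side is $O(1/N)$, with the same uniformity.*

The definition of $\check f$ involves no unknown quantity. It attains the integrated minimax risks of Theorems 2 and 3, constants included, for all positive profiles and all $\beta$ and $d$. It is also $\sqrt N$-consistent in $L^2$ for every ARMA series that satisfies (A1) and has a positive spectral density.

## 4. Comments and conclusions

**4.1. Some practical comments.** Both estimators can take negative values. As Politis and Romano (1994, Theorem 2) observed, taking the positive part cannot increase the error, so the upper bounds on the risk remain valid for nonnegative versions. At $w=0$, Theorem 1 provides an estimate of the asymptotic variance of $\sqrt N\bar X$ whose normal limit has no bias term.

The results are asymptotic, and no numerical study is reported. Our bound on the remainder in (6) deteriorates as $s_1\to1$. Theorem 5 concerns integrated error, and we do not claim adaptation at a single frequency. The lower bounds concern the stated classes; a narrower model, such as that of reversible diffusions, may permit a smaller risk.

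**4.2. Conclusions.** The closest relative of (5) is the G-spectral estimator (Morton and Gray (1984)), which applies the transformation of Shanks (1955) to the sample Fourier series and is designed for ARMA spectra. Prewhitening (Andrews and Monahan (1992)) also shortens a correlogram by filtering it. The criterion (4) is related to the regularized extrapolation of Scieur, d'Aspremont and Bach (2016) and to the data-driven filters of Juditsky and Nemirovski (2009). Its solution has the algebraic form of the filter of Capon (1969).

The connection between singular values, the growth of meromorphic resolvents and superlinear convergence comes from numerical analysis; see Nevanlinna (2003). In statistics, Löffler and Picard (2018) used singular value decay to estimate transition densities. Berg and Song (2023) used a different structure, reversibility, to estimate autocovariance sequences. For correlogram-based bandwidth choice with flat-top windows, see Politis (2003).

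Under the assumptions stated above, this paper adds three things to that work.

- The bias of a truncated periodogram with about $2m_N$ lags can be removed at a cost of $O(1/N)$ in mean square.
- The resulting risk is asymptotically minimax, with its constant, for every positive profile and for the Hölder classes.
- For integrated error, no knowledge of the class is needed.

## Appendix: Technical proofs

Throughout, $N$ is large. The letter $C$ denotes constants that do not depend on $N$ or on the member of the class. We first record some standard moment calculations. Put $V(j)=\sum_hR(h)R(h+j)$.

**Lemma 1** *Uniformly over $\mathcal C(s)$ and over lags of modulus at most $\ell$, we have $\sqrt Ne(j)=\zeta_j+O(N^{-1/2})$ in every $L^q$. The $\zeta_j$ are centered, their joint cumulants of order $q\ge3$ are $O(N^{1-q/2})$, and*
$$\mathrm{Cov}(\zeta_j,\zeta_l)=V(j-l)+V(j+l)+\chi_{jl}+O(\ell/N),\qquad\sum_{j,l}|\chi_{jl}|\le C.\tag{11}$$
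*For $1\le k\le\ell$ and nonrandom unit vectors $(v_j)$, in every $L^q$,*
$$N\sum_{|j|\le k}e(j)^2=2kV(0)+O(\sqrt k),\qquad\sqrt N\sum_{|j|\le\ell}v_je(j)=O(1).\tag{12}$$

PROOF OF LEMMA 1. By (A1), each cumulant of the series decays geometrically in the largest gap between its time points (cf. Doukhan and León (1989)). Assume without loss that $EX_t=0$, and put
$$\zeta_j=N^{-1/2}\sum_{t\le N-|j|}\{X_tX_{t+|j|}-R(j)\}.$$
The first assertion holds because partial sums of the series are $O(\sqrt N)$ in every $L^q$ and $jR(j)$ is bounded.

Expand a joint cumulant of the products over indecomposable partitions (Brillinger (1975), Theorem 2.3.2). For each partition, summation over all time indices but one gives a quantity bounded uniformly in the lags. This proves the cumulant bound. For $q=2$, the two pairings give the $V$ terms in (11), the fourth cumulant gives $\chi_{jl}$, and the ends of the sample contribute $O(\ell/N)$.

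The matrix (11) has bounded absolute row sums, and hence bounded norm. Thus (12) holds with $\sqrt Ne$ replaced by a centered Gaussian vector having this covariance. Each mixed moment of the $\zeta_j$ of fixed order differs from its Gaussian counterpart by $O(N^{-1/2})$. The even moments needed for (12) involve a number of such terms that is only a power of $\ell$, so (12) follows. ∎

PROOF OF THEOREM 1. The proof rests on two propositions. Call $(m,\theta)$ *adequate*, with constants $C_0$ and $\varrho>1$, if $r\le1/\varrho$ and there is a function $D$ such that $D$ and $U=DF$ are analytic on a neighborhood of $|z|\le1/r$, and
$$|D(z)|,\ |U(z)|\le C_0N^{-1/4}r^{-m}\quad\text{for }|z|\le1/r,\tag{13}$$
$$|D(z)|\le C_0\ \text{ for }|z|\le\varrho,\qquad|D(z)|\ge1/C_0\ \text{ for }|z|=1.\tag{14}$$

**Proposition 1** *Let $(m,\theta)$ be adequate, and put $\xi=\sqrt N\sum_{j=0}^k(k-j+1)^{-3/2}|e(j)|$. For every sample,*
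$$\sup_{|z|=1}\Big|\hat F(z)-F(z)-\sum_{j=0}^ke(j)z^j\Big|\le\frac{C(1+\xi)^2}{\sqrt N},$$
*where $C$ depends only on $C_0$ and $\varrho$.*

PROOF OF PROPOSITION 1. Write $\|c\|_\omega^2=\sum|c_i|^2/\omega_i^2$, and denote Taylor coefficients by subscripts. Parseval's identity applied to (13), and Cauchy's inequality applied to (14), give
$$\sum_i|D_i/b_i|^2\le C_0^2,\qquad\sum_i|U_i/b_i|^2\le C_0^2,\qquad|D_i|\le C_0\varrho^{-i}.\tag{15}$$
From (3),
$$b_ib_l=N^{-1/2}r^{\,i+l-k}.\tag{16}$$
Since $\sum_{i+l=n}\omega_i^2\omega_l^2\le C(n+1)^{-4}$, the Cauchy–Schwarz inequality shows that, for every $c$,
$$N\sum_{i=0}^k\omega_i^2|(c*e)(k-i)|^2\le\|c\|_\omega^2\,N\sum_{i+l\le k}\omega_i^2\omega_l^2e(k-i-l)^2\le C\|c\|_\omega^2\xi^2.\tag{17}$$

Fix $z$ on the unit circle. By (15), $\sum_{i>k}|D_i|\le CN^{-1/4}$. Hence $d_z=\sum_{i\le k}D_iz^i$ has modulus at least $1/(2C_0)$. The vector $c_i=D_i/d_z$, $i\le k$, satisfies the constraint in (2), and $\|c\|_\omega\le C$. Also $(c*R)(j)=U_j/d_z$ for $j\le k$, while (15) and (16) give
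$$N\sum_{i=0}^k\omega_i^2|U_{k-i}|^2\le\sum_{i=0}^k|U_{k-i}/b_{k-i}|^2\le C_0^2.$$
Together with (17), this yields $J(\hat c)\le J(c)\le C(1+\xi)^2$. Put $h_j=(\hat c*R)(j)$ for all $j\ge0$. Using (17) again, we obtain
$$\|\hat c\|_\omega\le C(1+\xi),\qquad\Big(\sum_{i=0}^k\omega_i^2|h_{k-i}|^2\Big)^{1/2}\le\frac{C(1+\xi)^2}{\sqrt N}.\tag{18}$$

The constraint implies $\sum_jh_jz^j=F(z)$. Therefore
$$\hat F(z)-F(z)-\sum_{j=0}^ke(j)z^j=-\sum_{j=0}^ke(j)z^j\sum_{i>k-j}\hat c_iz^i-\sum_{j>k}h_jz^j.$$
The inner sum over $i$ has modulus at most $\|\hat c\|_\omega(k-j+1)^{-3/2}$. So the first term on the right is bounded by $C\xi(1+\xi)/\sqrt N$.

For the second term, use the identity $D*h=\hat c*U$. Keeping the terms of degree greater than $k$ gives
$$D(z)\sum_{j>k}h_jz^j=\sum_{n>k}(\hat c*U)(n)z^n-\sum_{i=0}^kh_{k-i}z^{k-i}\sum_{l>i}D_lz^l.\tag{19}$$
By (15) and (16), $|(\hat c*U)(n)|\le C_0\|\hat c\|_\omega N^{-1/2}r^{n-k}$. The first sum on the right of (19) is thus at most $C(1+\xi)/\sqrt N$.

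Next let $t_i=\sum_{l>i}|D_l|$. Then $t_i\le C\varrho^{-i}$. Moreover $t_i/b_i=\sum_{l>i}r^{l-i}|D_l|/b_l$ has bounded $\ell^2$ norm, by Young's inequality. Hence $\|t\|_\omega\le C$, and (18) bounds the last sum in (19) by $C(1+\xi)^2/\sqrt N$. Dividing by $D(z)$ completes the proof. ∎

**Proposition 2** *There are intervals $\Theta_N$ as described in Theorem 1 such that the pairs $(m,\theta)$ in parts (a) and (b) are adequate for every $F$ arising from (A2), with constants depending only on $s$, $L$ and $\epsilon$.*

PROOF OF PROPOSITION 2. For an operator $Y$ of finite rank,
$$|\det(I+Y)|\le\prod_j(1+s_j(Y)),\qquad\|\det(I+Y)(I+Y)^{-1}\|\le\prod_j(1+s_j(Y)),\tag{20}$$
the latter when the inverse exists; see Gohberg and Krein (1969, Chapters IV and V). Both bounds follow from $s_j(I+Y)\le1+s_j(Y)$ on a finite-dimensional reducing subspace.

Given a splitting $A=T+B$ with $T$ of finite rank, define for $|z|<1/\|B\|$
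$$Y(z)=-z(I-zB)^{-1}T,\qquad\Delta(z)=\det(I+Y(z))=\det\{(I-zB)^{-1}(I-zA)\}.$$
Then
$$F(z)=\langle(I+Y(z))^{-1}(I-zB)^{-1}g_1,g_2\rangle,\qquad\frac1{\Delta(z)}=\det\{I+z(I-zA)^{-1}T\}.\tag{21}$$
By (20), $\Delta F$ is bounded near the zeros of $\Delta$, so it is analytic in the same disc. If $\|B\|<1$ and the rank and norm of $T$ are bounded, the second identity bounds $|\Delta|$ from below on the unit circle, where $\|(I-zA)^{-1}\|\le1/(1-s_1)$.

*Case 1: $s_{p+1}=0$.* Take $B=0$ and $D=\Delta$. Here $r=1/N$. On $|z|\le N$, both $|D|$ and $|U|$ are at most $C(1+N)^p\le CN^{-1/4}r^{-m}$. Condition (14) holds with $\varrho=2$.

*Case 2: $s_\infty>0$.* Let $\Theta_N$ correspond to the range
$$s_\infty^{1/(1+\epsilon/2)}\le r\le s_\infty^{1/(1+\epsilon)}.$$
Choose $T$ of bounded rank such that $\|B\|$ is below a fixed number smaller than $s_\infty^{1/(1+\epsilon/2)}$. Then $D=\Delta$ and $U$ are bounded on $|z|\le1/r$ by a constant. Since $r^m\le s_\infty^{m_N}\le N^{-1/4}$, conditions (13) and (14) hold with $\varrho=s_\infty^{-1/(1+\epsilon)}$. The endpoints of $\Theta_N$ have a fixed ratio greater than one, and lie in a fixed compact subset of $(0,\infty)$ because $m_N\asymp\log N$.

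*Case 3: $s$ is positive and $s_\infty=0$.* Write $n=m_N$ and $\gamma=\epsilon/3$. Then $n\to\infty$ and $n=o(\log N)$. Put
$$\tau=\min\Big\{\log\frac1{s_n},\ \frac{(1+\gamma)\log N}{4\gamma n}\Big\}.$$
Since $s_n^n\le N^{-1/4}$, we have $\tau\ge\log N/(4n)\to\infty$. Let $\Theta_N$ correspond to $r=e^{-\lambda}$ with
$$\tau/(1+\gamma)\le\lambda\le\tau/(1+\gamma/2).$$
As $\theta=\lambda m/\log N$, these intervals have the required properties.

Let $T$ consist of the first $n$ terms of the singular value expansion of $A$. Then $e^\lambda\|B\|\le e^{\lambda-\tau}\le1/2$. By (20) and (21), on $|z|\le e^\lambda$,
$$|\Delta|+|\Delta F|\le C\prod_{j\le n}(1+2e^\lambda s_j)\le C\,3^nN^{-1/4}e^{(1+\gamma)\lambda n}.\tag{22}$$
To verify the last step, suppose first that $\tau=\log(1/s_n)$. Then $1\le s_je^{(1+\gamma)\lambda}$ for $j\le n$, so the $j$th factor is at most $3s_je^{(1+\gamma)\lambda}$, and (1) applies. Otherwise $e^{\gamma\lambda n}\ge N^{1/4}$, and it suffices to bound each factor by $3e^\lambda$.

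The function $\Delta$ need not satisfy (14), so we normalize it. Fix $n_0$ with $s_{n_0+1}\le1/8$. Let $B_0$ be $A$ minus the first $n_0$ terms of its expansion. On $|z|\le4$ we have $\Delta=\Delta_1\Delta_2$, where
$$\Delta_1=\det\{(I-zB_0)^{-1}(I-zA)\},\qquad\Delta_2=\det\{(I-zB)^{-1}(I-zB_0)\}.$$
Since $n_0$ is fixed, $\Delta_1$ satisfies (14) with $\varrho=2$. By (20), both $|\Delta_2|$ and $1/|\Delta_2|$ are bounded on $|z|\le4$ by
$$M_n=\prod_{j\le n}(1+8s_j)=e^{o(n)}.$$

Let $G$ be the Taylor polynomial of $1/\Delta_2$ of degree $\lfloor\gamma n\rfloor$. Cauchy's inequality gives
$$|G\Delta_2-1|\le M_n^2\,2^{-\lfloor\gamma n\rfloor}\to0\ \text{ on }|z|\le2,\qquad|G|\le2M_ne^{\gamma\lambda n}\ \text{ on }|z|\le e^\lambda.$$
Thus $D=G\Delta$ satisfies (14). By (22), on $|z|\le e^\lambda$,
$$|D|+|DF|\le C\,27^nN^{-1/4}e^{(1+2\gamma)\lambda n}.$$
Since $\lambda\to\infty$ and $m\ge(1+3\gamma)n$, this implies (13). ∎

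We can now finish the proof of Theorem 1. By Lemma 1 and Minkowski's inequality, $E\xi^4\le C$. The two propositions therefore give (6), and part (b) follows because $k$ is then fixed.

For part (a), note that $V$ decays geometrically and that $\sum_jV(j)\cos jw=(2\pi f(w))^2$. Hence (11) gives
$$N\,E\Big(\frac1{2\pi}\sum_{|j|\le k}e(j)\cos jw\Big)^2=2f^2(w)\sum_{|j|\le k}\cos^2jw+O(1)=2k(1+\eta(w))f^2(w)+O(1)$$
for fixed $w$. Together with (6), this proves (7). The cumulants of order $q\ge3$ of $k^{-1/2}\sum_{|j|\le k}\zeta_j\cos jw$ are $O(k^{q/2}N^{1-q/2})=o(1)$, which proves the normal limit. ∎

PROOF OF THEOREM 2. The upper bounds follow from (6), (7) and (12), on using $\int f^2=V(0)/2\pi$ and letting $\epsilon\to0$.

For the lower bounds we construct a hidden chain that carries a weak signal along $n$ stages. The signal can pass through the stages twice before it appears in the output. In this way $n$ singular values control $2n$ autocovariances.

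A *delay line* of length $n$, with gains $\rho_1,\ldots,\rho_{n-1}\in(0,1]$, consists of the following objects on $[0,1]^d$.

- A bounded doubly stochastic transition density $q$, bounded below by a positive constant independent of $n$.
- Orthonormal functions $\varphi_1,\ldots,\varphi_n$, of mean zero and supremum norm $O(\sqrt n)$, such that $\int\varphi_i(y)q(y,\cdot)dy$ equals $\rho_i\varphi_{i+1}$ for $i<n$, and equals zero for $i=n$.
- Fixed bounded functions $\psi,\tilde\psi$, orthogonal to every $\varphi_i$, with $\int\psi=\int\tilde\psi=\int\psi\tilde\psi=1$ and $\int\psi(y)q(y,\cdot)dy=1$.

In the present proof $\psi=\tilde\psi=1$. Other choices are needed only for Theorem 3. Put $W_i=\rho_1\cdots\rho_{i-1}$, and suppose that for some fixed $\kappa>0$,
$$n\to\infty,\qquad n=O(\log N),\qquad W_n\ge N^{-1/4+3\kappa}.\tag{23}$$
Fix $\Lambda>0$. For $u\in[-\Lambda,\Lambda]^{2n}$, set
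$$\delta=N^{-\kappa},\qquad\mu_i=\frac{N^{-1/4}1\{i=n\}+N^{-1/2}u_i}{\delta W_i},\qquad\nu_i=\frac{N^{-1/4}u_{n+i}}{W_i}.$$
All these numbers are $O(N^{-\kappa})$. On $\{-1,1\}\times[0,1]^d$, with the uniform probability as reference measure, define
$$p_u((\sigma,y),(\sigma',y'))=q(y,y')+\Big\{\delta\sigma\tilde\psi(y)+\sum_i\nu_i\varphi_i(y)\Big\}\varphi_1(y')+\Big\{\sum_i\mu_i\varphi_i(y)\Big\}\sigma'\psi(y').\tag{24}$$
The added kernel has rank at most two, tends to zero uniformly, and integrates to zero in each state variable. So $p_u$ is a doubly stochastic transition density.

Let $Z_t$ be the stationary chain, and let $X_t$ be its first coordinate. We identify the state space with $[0,1]^d$ by letting $\sigma$ indicate a half of the cube and $y$ the rescaled position within that half.

**Proposition 3** *Assume (23), and give the $u_l$ independent prior densities $\Lambda^{-1}\cos^2(\pi u_l/2\Lambda)$. Then $f_u(w)\to1/2\pi$ uniformly in $u$ and $w$. For each $w$, the Bayes risk for estimating $f_u(w)$ from $X_1,\ldots,X_N$ under squared error is at least*
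$$(1+o(1))\,\frac{(1+\eta(w))\,n}{\pi^2N(1+\pi^2/\Lambda^2)}.$$

PROOF OF PROPOSITION 3. One transition acts on signed densities by
$$\sigma\mapsto\delta\varphi_1,\qquad\sigma\psi\mapsto\delta\varphi_1,\qquad\varphi_i\mapsto\rho_i\varphi_{i+1}+\nu_i\varphi_1+\mu_i\sigma\psi,$$
where the term $\rho_i\varphi_{i+1}$ is absent for $i=n$. Let $\tau_j$ be the total weight of the paths that first return from $\sigma\psi$ to $\sigma\psi$ after $j$ steps. Summing over the loops through $\varphi_1$ gives
$$\tau(z)=\sum_j\tau_jz^j=\frac{\delta z\sum_i\mu_iW_iz^i}{1-\sum_i\nu_iW_iz^i}=\frac{N^{-1/4}z^{n+1}+N^{-1/2}\sum_{i\le n}u_iz^{i+1}}{1-N^{-1/4}\sum_{i\le n}u_{n+i}z^i}.\tag{25}$$
For $j\ge1$, $R(j)$ is the coefficient of $\sigma\psi$ after $j$ steps from $\sigma$. Also $R(0)=1$. Therefore $F=1/(1-\tau)$.

Use the submultiplicative norm $\|\tau\|_*=\sum_j|\tau_j|(1+1/n)^j$, and write $\partial_l=\partial/\partial u_l$. From (25), uniformly in $u$ and in $1\le l\le2n$,
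$$\|\tau\|_*\le CN^{-1/4},\qquad\|\sqrt N\,\partial_l\tau-z^{l+1}\|_*=O(N^{-1/5}).\tag{26}$$
This proves the first assertion. It also gives
$$\partial_lf_u(w)=\frac{\cos((l+1)w)+O(N^{-1/5})}{\pi\sqrt N}.\tag{27}$$

We next compute the Fisher information. By induction, the density of $Z_t$ given $X_1,\ldots,X_{t-1}$ has the form $1+a_t\sigma\psi+\sum_ic_{t,i}\varphi_i$, with all coefficients zero at $t=1$. Indeed, given this form, $X_t=\pm1$ has conditional probability $(1\pm a_t)/2$, and Bayes' rule followed by (24) yields
$$c_{t+1,1}=\delta X_t+\frac{\sum_i\nu_ic_{t,i}}{1+a_tX_t},\qquad c_{t+1,i+1}=\frac{\rho_ic_{t,i}}{1+a_tX_t},\qquad a_{t+1}=\frac{\sum_i\mu_ic_{t,i}}{1+a_tX_t}.$$
Iterating these relations, we find
$$a_t=\sum_{j<t}\tau_jX_{t-j}\Pi_{t,j},\qquad\Pi_{t,j}=\prod_{t-j<i<t}(1+a_iX_i)^{-1}.\tag{28}$$

Since $\|\tau\|_*=o(1/n)$, induction on $t$ shows that $|a_t|\le\|\tau\|_*$ and $\Pi_{t,j}\le(1-\|\tau\|_*)^{-j}\le(1+1/n)^j$. It also follows that
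$$j\,\Pi_{t,j}\le Cn(1+1/n)^j,\qquad|\Pi_{t,j}-1|\le CnN^{-1/4}(1+1/n)^j.$$
Differentiating (28) and using (26), we obtain
$$\big|\sqrt N\,\partial_la_t-X_{t-l-1}1\{t>l+1\}\big|\le CN^{-1/5}+CnN^{-1/4}\max_{i<t}\sqrt N|\partial_la_i|.$$
By another induction, $\sqrt N|\partial_la_t|\le2$, and so the left side is $O(N^{-1/5})$.

For $i<t$ we have $EX_iX_t=EX_ia_t=O(N^{-1/4})$. The information matrix therefore has entries
$$I_{ll'}(u)=\sum_{t=1}^NE\,\frac{\partial_la_t\,\partial_{l'}a_t}{1-a_t^2}=1\{l=l'\}+O(N^{-1/5}).$$
Its dimension is $O(\log N)$, so its norm is $1+o(1)$.

The information matrix of the prior is $\pi^2/\Lambda^2$ times the identity. The van Trees inequality (Gill and Levit (1995)) states that, for every fixed nonzero vector $v$, the Bayes risk is at least
$$\frac{\{E\,v^T\nabla f_u(w)\}^2}{v^TE\,I(u)\,v+\pi^2\|v\|^2/\Lambda^2},$$
where the expectations are over the prior. Take $v_l=\cos((l+1)w)$. Then $\|v\|^2\sim(1+\eta(w))n$, and (27) completes the proof. ∎

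Divide the bound by $(1/2\pi)^2$ and let $\Lambda\to\infty$. Any class that contains the chains (24) then has pointwise relative minimax risk at least $(4+o(1))(1+\eta(w))n/N$. The prior does not depend on $w$, so Fatou's lemma gives the bound $(4+o(1))n/N$ for the integrated risk.

It remains to construct, for each $\epsilon\in(0,1)$, delay lines of length $n=\lfloor(1-\epsilon)m_N\rfloor$ that satisfy (23) and lead to members of $\mathcal M(s)$.

*The case $s_\infty=0$.* Divide a set of measure $1/2$ into sets $I_1,\ldots,I_n$ of equal measure. Let $h=1-1/\sqrt2$ on their union, and $h=1/\sqrt2$ elsewhere. Direct integration shows that the functions
$$\varphi_i=\sqrt{2n}\,(1_{I_i}-h/n)$$
are orthonormal and have mean zero. Put
$$\rho_i=s_{i+2}/8,\qquad q(y,y')=1+\sum_{i<n}\rho_i\varphi_i(y)\varphi_{i+1}(y').$$
The $I_i$ are disjoint, so the negative terms in this sum total at most $4\max\rho_i$ in modulus. Hence $q\ge1/2$.

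The nonzero singular values of the kernel $q-1$ are the $\rho_i$. The remaining part of (24) has rank at most two and norm $o(1)$. Hence $s_j(A)\le s_j/8$ for $j\ge3$, and $\|A\|\le s_3/8+o(1)\le s_2$. The series thus belongs to $\mathcal M(s)$.

Geometric means of a nonincreasing sequence are nonincreasing, and $n=o(\log N)$. By (1), therefore,
$$W_n\ge8^{-n}s_1\cdots s_{n+1}\ge8^{-n}(s_1\cdots s_{m_N-1})^{(n+1)/(m_N-1)}\ge N^{-(1-\epsilon)/4-o(1)}.$$
This gives (23).

*The case $s_\infty>0$.* Divide the cube into $2n$ sets of equal measure, labelled $(i,\pm)$. Let $\varphi_i=\pm\sqrt n$ on $(i,\pm)$, and zero elsewhere. Put $\rho=s_\infty^{1+\epsilon/2}$, and define $q$ as follows. With probability $1-\rho$, the next point is uniform on the cube. With probability $\rho$, a point of $(i,\pm)$ moves to a uniform point of $(i+1,\pm)$ if $i<n$, and to a uniform point of $(1,+)\cup(1,-)$ if $i=n$.

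This is a delay line with all gains equal to $\rho$, and $\|A\|\le\rho+o(1)\le s_\infty$. Since $m_N\sim\log N/(4\log(1/s_\infty))$, we have $W_n\ge N^{-(1-\epsilon/2)/4-o(1)}$. So (23) holds again, and (8) is proved. The statement for $\mathcal C(s)$ follows from $\mathcal M(s)\subset\mathcal C(s)$.

*Observed states.* Fix $N$. Partition the $y$-cube into $K^d$ congruent subcubes. Apply one uniformly random permutation of these subcubes, by translations, to the second coordinate of all the states. Each permutation gives a Markov chain with the same $X_t$, the same singular values, and the same bounds on its transition density. We make the permutation part of the prior.

Given $u$ and $X_1,\ldots,X_N$, the joint density of the $N$ second coordinates differs from its cellwise average by $o(1)$ in $L^1$, as $K\to\infty$. The probability that two of them share a subcube also tends to zero. After the random permutation, these coordinates therefore converge in total variation to i.i.d. uniform variables independent of $u$ and of the $X_t$.

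Estimators may be truncated to $[0,1]$, so the loss is bounded. Hence the Bayes risks with observed states converge, as $K\to\infty$, to those based on $X_1,\ldots,X_N$ alone. The function $g$ is the same throughout the family. This proves the last assertion. ∎

PROOF OF THEOREM 3. Put $a=1/2+\beta/d$. The stationary density lies between $1/L$ and $L$. The transition density therefore dominates $L^{-2}$ times the stationary density, and so $\|A\|\le1-L^{-2}$.

Piecewise polynomial approximation in the first variable gives a kernel of rank at most $j$ with Hilbert–Schmidt error $O(j^{-\beta/d})$. For $\beta=0$, the zero kernel will do. Hence $j\,s_{2j}(A)^2\le Cj^{-2\beta/d}$. It follows that $\mathcal H(\beta,d)\subset\mathcal M(s)$ for the profile $s_j=\min(1-L^{-2},Cj^{-a})$. For this profile $m_N\sim\log N/(4a\log\log N)$, and Theorem 2 gives the upper bounds.

For the lower bounds, let $n=\lfloor(1-\epsilon)\log N/(4a\log\log N)\rfloor$. Let $K$ be the smallest power of $2^d$ with $K\ge n$. Divide a fixed proper subcube of the $y$-cube into $K$ congruent cubes. In these, place rescaled copies $B_1,\ldots,B_K$ of a smooth compactly supported function of mean zero, normalized by $\int B_l^2=1/K$. Let $(h_{il})$ be a Hadamard matrix of order $K$. For signs $\varepsilon_i$, the functions
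$$\varphi_i=\varepsilon_i\sum_lh_{il}B_l,\qquad i\le n,$$
are orthonormal and have mean zero.

If the signs are chosen independently at random, the products $\varepsilon_i\varepsilon_{i+1}$ are independent signs. By Hoeffding's inequality and a union bound, the signs can be fixed so that
$$\max_{l,l'}\Big|\sum_{i<n}\varepsilon_i\varepsilon_{i+1}h_{il}h_{i+1,l'}\Big|\le C\sqrt{n\log n}.$$
Put $\rho=n^{-a}/\log n$ and $q(y,y')=1+\rho\sum_{i<n}\varphi_i(y)\varphi_{i+1}(y')$. The supremum norm and the Hölder norm of $q-1$ are both
$$O\big(\rho\sqrt{n\log n}\;n^{\beta/d}\big)=o(1).$$

Choose smooth $\psi,\tilde\psi$, supported away from the subcube and from the boundary, with $\int\psi=\int\tilde\psi=\int\psi\tilde\psi=1$. We obtain a delay line with $W_n=N^{-(1-\epsilon)/4+o(1)}$, so (23) holds.

All the nonconstant functions of $y$ in (24) vanish near the boundary. So $p_u$ is smooth after the two halves of the cube are joined. The last two terms of (24) have Hölder norm at most $N^{-\kappa}$ times a power of $n$. Hence the series belongs to $\mathcal H(\beta,d)$ for large $N$.

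Proposition 3 now gives the lower bounds as $\epsilon\to0$. For $\beta=0$ the class is invariant under permutations of subcubes, so the argument for observed states applies as well. ∎

PROOF OF THEOREM 4. On $[0,1]$, take $g(x)=\cos2\pi x$ and the transition densities $1+2\rho\cos(2\pi(y-x)-\vartheta)$, where $\rho=\min(s_2,1/4)$ and $\vartheta\in[-\pi,\pi]$. The singular values are $\rho,\rho,0,\ldots$, and $R(j)=\frac12\rho^j\cos j\vartheta$.

As a function of $\vartheta$, the bias is a cosine series. For $1\le j<N$, its $j$th coefficient is
$$\tfrac12\rho^j\{\lambda_j(1-j/N)-\pi^{-1}\cos jw\}.$$
We may assume that the MSE is at most $\log N/N$ for every $\vartheta$, since otherwise there is nothing to prove. Each coefficient is then at most $2\sqrt{\log N/N}$ in modulus. Hence $\lambda_j=\pi^{-1}\cos jw+o(1)$ uniformly for $1\le j\le\log N/(4\log(1/\rho))$.

Now let the $Z_t$ be i.i.d. uniform. The $\tilde R(j)$ are uncorrelated, and have variance $(N-j)/(4N^2)$ for $j\ge1$. The variance of the estimator is therefore at least a positive multiple of $\log N/N$. ∎

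PROOF OF THEOREM 5. Write $e'=\hat R'-R$ and $e''=\hat R''-R$. For a candidate $\iota=(m,\theta)$ with $k=2m$, put
$$t_\iota=N\sum_{k<|j|\le\ell}(T_\iota(j)-R(j))^2,\qquad G_\iota=2kV(0)+t_\iota.$$
Since $f\ge f_0$, $V(0)$ is bounded below, and so $k\le CG_\iota$. Expanding (10) gives
$$N\,CV(\iota)-N\sum_{|j|\le\ell}e''(j)^2=N\sum_{|j|\le k}\Big\{\tfrac34(e'(j)-e''(j))^2-e''(j)^2\Big\}+t_\iota-2\sqrt{t_\iota}\,Y_\iota.\tag{29}$$
Here $Y_\iota=\sqrt N\sum_jv_je''(j)$, where $v$ is a unit vector determined by the first block of observations.

The proof of (12) applies to $e''$ and to $e'-e''$. The same cumulant bounds hold, and covariances between the blocks are negligible because the gap is at least $\sqrt N$. Also $N/N'=2+O(N^{-1/2})$. So, in every $L^q$, the first term on the right of (29) equals
$$(\tfrac34\cdot4-2)\,2kV(0)+O(\sqrt k)=2kV(0)+O(\sqrt k).$$

Next, $Y_\iota=O(1)$ in every $L^q$. To see this, expand an even moment into $O(\ell^q)$ terms. Each is the expectation of a bounded function of the first block times a square integrable function of the second. By (A1) and the covariance inequality for strong mixing, making the blocks independent changes the total by $o(1)$. For independent blocks, (12) applies conditionally on the first block.

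There are $m^2$ candidates for each $m$, and $\sum_mm^2m^{-16/4}<\infty$. Summing sixteenth moments shows that the preceding bounds, and the first bound in (12), hold for all candidates at once if they are multiplied by $k^{1/4}\Xi$. Here $\Xi$ is a random variable with $E\,\Xi^{16}\le C$. Using $k\le CG_\iota$ and $t_\iota\le G_\iota$, we get, for every $\iota$ and every $\gamma\in(0,1)$,
$$\Big|N\,CV(\iota)-N\sum_{|j|\le\ell}e''(j)^2-G_\iota\Big|+\Big|N\sum_{|j|\le k}e(j)^2+t_\iota-G_\iota\Big|\le C\,\Xi\,G_\iota^{3/4}\le\gamma G_\iota+C_\gamma\Xi^4.$$

Apply this to the minimizer of $CV$ and to any fixed candidate $\iota$. The lags beyond $\ell$ contribute $o(1/N)$ to the squared error, so Parseval's identity yields
$$2\pi N\,E\int(\check f-f)^2\le\frac{(1+\gamma)^2}{1-\gamma}\,EG_\iota+C_\gamma.\tag{30}$$

For a positive profile, take $m=\lceil(1+\epsilon)m_{N'}\rceil$. Since $m\to\infty$, the grid contains a value $\theta\in\Theta_{N'}$ for large $N$. The sum subtracted in (6) has no Fourier coefficients beyond lag $2m$. Hence (6) and Bessel's inequality give $Et_\iota\le C$. As $m_{N'}\le m_N$,
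$$EG_\iota\le4(1+\epsilon)m_NV(0)+C.$$
Substitute this in (30), recall that $V(0)=2\pi\int f^2$, and let $\epsilon$ and $\gamma$ tend to zero after $N\to\infty$. This proves the first assertion.

If $s_{p+1}=0$, the candidate $m=\theta=p+1$ has $EG_\iota\le C$ by Theorem 1(b), and (30) gives the second assertion. ∎
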